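# Classification of Arbitrarily Labeled Patterns by Linear Threshold Elements with Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold element can store two patterns per input when the patterns are in general position and the labels are random. In this paper the $m$ labels are fixed, and the inputs are supplied by independent random $\pm1$ units. Our basic assumption is only that a unit's responses to any two patterns agree with probability one half.

We show that $(\ln 2+\varepsilon)m$ such units, together with a bounded number chosen to suit the labels, separate ***any given labeling*** with high probability, with a margin independent of $m$. The constant $\ln 2$ is best possible. The chosen units are unnecessary if a fourth moment of the correlation between a unit and the labels is small. If this moment is small for all labelings, as it is for four-wise independent responses and large $m$, then the threshold for separation with a margin is exactly $m/2$ for each labeling.

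When the inputs are a random subset of the columns of a Hadamard matrix, we show that the training set passes from entirely non-separable to entirely separable at density $1/2$ if and only if the largest correlation between a column and the labels tends to zero.

## 1 Introduction

In Rosenblatt's perceptron [21], a pattern is first presented to randomly wired units, and a Linear Threshold Element (LTE) is trained on their responses. Training succeeds exactly when the response vectors are linearly separable. One would therefore like to know how many random units a given classification of $m$ patterns requires. Cover's answer [5] is about $m/2$. His argument, however, counts all labelings of vectors in general position, and does not determine what happens to a particular labeling.

Roychowdhury, Siu and Kailath [22] divided every training set into *separable* and *non-separable* vectors. They also introduced a dual learning problem in which the two classes change places. This has a consequence that suggested the present work. Suppose that the inputs are some of the columns of a Hadamard matrix. Then the inputs of the dual problem are the remaining columns. Hence, if each column is kept with probability $1/2$, each training vector is separable with probability exactly $1/2$, *whatever the labels are*. Cover's constant appears here without random labels or general position.

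We show that this reflects a general law. Our results concern: (1) the number of units that suffices for an arbitrary labeling when the responses are pairwise orthogonal, (2) a fourth moment condition under which Cover's constant is the threshold for a positive margin for each labeling, and (3) the labelings for which Hadamard inputs have a sharp threshold at one half.

Section 2 contains definitions. Section 3 states the results and compares them with earlier work. Section 4 develops an expansion in the random units, which Section 5 uses to construct a separating hyperplane. Section 6 treats the dual problem, and Section 7 has concluding remarks.

## 2 Definitions and Background

The patterns are numbered $i=1,\dots,m$, and $\operatorname{avg}$ denotes an average over patterns. For $u,v\in\mathbb R^m$ put $\langle u,v\rangle=\operatorname{avg}_i u(i)v(i)$ and $\|u\|^2=\langle u,u\rangle$. Products and functions of such vectors are taken entrywise. The ordinary Euclidean length of a weight vector is $|\mathbf w|$.

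A *labeling* is a vector $y\in\{\pm1\}^m$. A *unit* is described by its responses $\phi\in\{\pm1\}^m$. Given units $\phi_1,\dots,\phi_d$, the training set consists of the vectors
$$X_i=y(i)\,[\phi_1(i)\ \cdots\ \phi_d(i)]^T .$$

**Definition 1** The training set is *linearly separable* if some $\mathbf w$ has $\mathbf w^TX_i>0$ for all $i$. It has *margin* $\kappa>0$ if some $\mathbf w\ne0$ has $\mathbf w^TX_i\ge\kappa|\mathbf w|$ for all $i$. Following [22], $X_i$ is *non-separable* if $\sum_j q_jX_j=0$ for some $q\ge0$ with $q_i>0$, and *separable* otherwise.

This is the scale of margins used by Gardner [9]. On a set with margin $\kappa$, the perceptron algorithm started from zero makes at most $d/\kappa^2$ updates [16].

**Definition 2** A distribution $\mu$ of units is *orthogonal* if $E\,\phi(i)\phi(i')=0$ whenever $i\neq i'$. Equivalently, for all $u$ and $v$,
$$m\,E\,\langle\phi,u\rangle\phi=u,\qquad m\,E\,\langle\phi,u\rangle\langle\phi,v\rangle=\langle u,v\rangle. \tag{1}$$
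For such a distribution put
$$\Delta(y)=m\,E\langle\phi,y\rangle^4,\qquad \Delta^*=\max_{y\in\{\pm1\}^m}\Delta(y).$$

By (1), $1/m\le\Delta(y)\le1$. A small value means that little of the labeling is carried by units strongly correlated with it.

**Example 1** If the responses of a unit are unbiased and four-wise independent, then $\Delta^*\le3/m$.

**Example 2** Take any $m$ distinct points of $\{0,1\}^n$, and let a unit be a uniformly random parity function. This distribution is orthogonal. The number $m^3\Delta^*$ counts the ordered quadruples of patterns that sum to zero modulo 2.

**Example 3** The uniform distribution on the columns of an $m\times m$ Hadamard matrix is orthogonal. Let $\lambda(y)$ be the largest value of $|\langle\phi,y\rangle|$ over the columns. Then $\Delta(y)\le\lambda(y)^2$, while $\Delta^*=1$. The monomials on the whole Boolean cube are a special case, in which $\lambda(y)$ is the largest absolute Fourier coefficient of $y$.

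## 3 Summary of Results

In the first two theorems, $d$ units are drawn independently from an orthogonal distribution. The labeling is fixed before the draw. No constant depends on $m$, $\mu$ or $y$.

**Theorem 1** For all $\varepsilon,\gamma>0$ there are $\delta,C>0$ such that the following hold when $d\ge(\ln2+\varepsilon)m$.

1. If $\Delta(y)\le\delta$, the training set has margin $1/C$ with probability at least $1-\gamma$.
2. For every $y$, the same is true after adding at most $C$ units from the support of $\mu$, chosen before the draw.

In particular, for $d=O(m)$ the perceptron algorithm then learns the labeling in $O(m)$ updates.

**Theorem 2** For all $\varepsilon\in(0,1/2)$ and $\gamma>0$ there are $\delta,C>0$ such that, if $\Delta^*\le\delta$, the following hold for every $y$ with probability at least $1-\gamma$.

1. If $d\ge(\frac12+\varepsilon)m$, the training set has margin $1/C$.
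2. If $d\le(\frac12-\varepsilon)m$, there are numbers $q_i\ge1/m$ with $|\sum_iq_iX_i|\le\gamma$.

In the second case, any $\mathbf w$ with $\mathbf w^TX_i\ge0$ for all $i$ has $\operatorname{avg}_i\mathbf w^TX_i\le\gamma|\mathbf w|$. Thus a hyperplane that commits no errors has a negligible margin even on average.

**Theorem 3** Let each column of a Hadamard matrix be used as a unit independently with probability $p$.

1. For all $\varepsilon,\gamma>0$ there is $\delta>0$ with the following property. If $\lambda(y)\le\delta$, then with probability at least $1-\gamma$ the training set is linearly separable when $p\ge\frac12+\varepsilon$, and ***every*** vector is non-separable when $p\le\frac12-\varepsilon$.
2. For every $\lambda>0$ there are $\varepsilon,c>0$ with the following property. If $\lambda(y)\ge\lambda$, then at $p=\frac12-\varepsilon$ the set is linearly separable with probability at least $c$, and at $p=\frac12+\varepsilon$ every vector is non-separable with probability at least $c$.

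For instance, take any Boolean function whose Fourier coefficients are all sufficiently small. With high probability it is the sign of a polynomial in a random 51% of the monomials, and not of one in a random 49%. This is so even if it has a very short representation in well chosen monomials. Theorem 3 also shows that $\ln2$ cannot be lowered in Theorem 1 (see Remark 1).

**Earlier work.** Gaussian thresholds are known to persist for matrices with independent entries [3, 19], and for certain feature maps of independent random patterns [15]. Donoho and Tanner [7] observed them experimentally for partial Hadamard matrices. The universality theorems of [8, 23] for structured matrices use random signs, which here amount to random labels. Gorini, Jones, Kunisky and Pesenti [10] remove the signs and describe a bounded number of steps of first-order methods, after projecting out the all-ones direction.

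Abbasi, Salehi and Hassibi [1] study independent measurement vectors with dependent entries in terms of their first two moments. Remark 1 shows that two moments alone do not determine our threshold. For polynomial threshold functions, [18, 20] bound the number of monomials when these may be chosen after seeing the labels, and [2] treats random labels with the monomials of low degree. To our knowledge, no sharp constant was known for a prescribed labeling under pairwise or four-wise independence, or for random Hadamard columns.

Several ideas in the proof are borrowed. The iteration and its correlation recursion follow Bolthausen [4], with the linear term removed as in Ma and Ping [13]. Tree expansions of such iterations appear in [3, 10]. That small contractions force Gaussian behavior goes back to Nualart and Peccati [17]. Lemma 8 adapts the truncation argument of de Leeuw, Kahane and Katznelson [6]. The new ingredient is a family of Poisson integrals that can be reduced exactly modulo the sampled units, and whose covariances can be computed from (1).

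## 4 Analysis of Expansions in Random Units

The plan is as follows. Suppose that a linear map $D$ shrinks lengths, and that $u+Du$ always lies in the span of the sampled units. Then $z=D(y(1+|z|))$ has a solution, and $y(1+|z|)+z$ is a vector in the span with the signs of $y$. No such map exists when $d<m$. We shall construct a substitute that shrinks, in mean square, the vectors met by the iteration.

Fix $\alpha>0$. A point $\omega=(\phi,t)$ is a unit together with a time $t\in[0,\alpha]$. Let $\nu$ be the product of $m\mu$ and Lebesgue measure, and let $\xi$ be a Poisson process of intensity $\nu$. We call $\xi$ a *sample of rate $\alpha$*. Its mean size is $\alpha m$.

A *kernel* of order $k$ is a bounded measurable function of $k$ points. We write $(K,K')$ and $\|K\|_\nu$ for the inner product and norm in $L^2(\nu^k)$. The multiple integral of $K$ is
$$I(K)=\sum_{A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}\sum_{\omega_A}\int K\,d\nu^{k-|A|}, \tag{2}$$
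where the arguments in $A$ run over distinct points of $\xi$ and the others are integrated. We use three standard facts [12, Chapters 4, 12 and 18].

- **(P1)** $E\prod_jI(K_j)$ is a sum over the partitions of all the arguments into blocks of size at least two, with no block containing two arguments of one kernel. Each term is the integral of $\prod_jK_j$ with the arguments in each block identified. In particular, $E\,I(K)I(K')$ is a sum over bijections between the arguments, and $E\,I(K)^2\le k!\|K\|_\nu^2$.
- **(P2)** $E\sum_{\omega\in\xi}f(\omega,\xi\setminus\omega)=\int Ef(\omega,\xi)\,d\nu(\omega)$ for $f\ge0$.
- **(P3)** Let $\nabla_\omega$ be the change caused by adding $\omega$ to $\xi$. Then $\nabla_\omega I(K)=\sum_n I(K|_{\omega_n=\omega})$. A product of multiple integrals of total order $k$ is a sum of multiple integrals of orders at most $k$. Any such sum $U$ satisfies $\int E(\nabla_\omega U)^2d\nu\le kEU^2$.

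### 4.1 Chains

Let $\tau>0$ be small. A *source* is a function $s$ on the support of $\mu$ with
$$|s|\le\tau,\qquad mE\,s(\phi)^2=1 .$$
Fix a source, and put $u_s=mE[s(\phi)\phi]$.

We work in one of two modes. In the *ordered mode*, $T(t_1,\dots,t_l)$ is the indicator of $t_1>\dots>t_l$. In the *free mode*, $T=1$ and we assume $\Delta^*\le\tau$. The integral of $T$ over $[0,\alpha]^l$ is
$$V_l=\alpha^l/l!\quad\text{(ordered)},\qquad V_l=\alpha^l\quad\text{(free)}.$$

**Definition 3** Bases and chains are defined together. A base $B$ has a *profile* $\Lambda_B(\phi)$ and an *output* $Z_0(B)\in\mathbb R^m$. A chain is a family $G=(G_i)$ of kernels, one for each pattern.

1. The source is a base with no arguments, profile $s(\phi)$ and output $u_s$.
2. If $G^1,\dots,G^r$ are chains, $r\ge2$, and $\sigma\in\{\pm1\}^m$, then $F_i=\sigma(i)\,G^1_i\otimes\dots\otimes G^r_i$ is a base, called a *product*. Its profile is the kernel $\langle\phi,F\rangle=\operatorname{avg}_i\phi(i)F_i$, and its output has entries $I(F_i)$.
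3. The *chain* of length $l\ge1$ on a base $B$ is
$$G_i=T(t_1,\dots,t_l)\,\phi_1(i)\,\langle\phi_1,\phi_2\rangle\cdots\langle\phi_{l-1},\phi_l\rangle\,\Lambda_B(\phi_l).$$
Its arguments are the *links* $\omega_j=(\phi_j,t_j)$, $1\le j\le l$, and the arguments of $B$. The first link is the *root*. We write $Z_l(B)$ for the random vector with entries $I(G_i)$.

Below, $O(1)$ and $o(1)$ refer to $\tau\to0$. The bounds may depend on $\alpha$, on the shapes of the recursions in Definition 3, and on fixed coefficients. They are uniform in $m,\mu,s$, the patterns and all sign vectors. We write $f(i)\approx c$ if $\operatorname{avg}_i|f(i)-c|=o(1)$.

A *partial norm* of a kernel is obtained by fixing some arguments and taking the $L^2$ norm in the others. A *split norm* is obtained by dividing the arguments into two nonempty sets and taking the norm of the resulting integral operator.

**Lemma 1** Every chain $G$ has the following properties.

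1. $|G_i|$ does not depend on $i$, and $\|G_i\|_\nu=O(1)$.
2. Every partial norm of $G_i$ with at least one fixed argument is $o(1)$, uniformly in the fixed values.
3. Every split norm of $G_i$ is $o(1)$.
4. $\operatorname{avg}_{i,i'}(G_i,G_{i'})^2=o(1)$.

**Proof:** We use induction on the order. Unless $G$ is the chain of length one on the source,
$$G_i=\chi\,\phi_1(i)\langle\phi_1,P\rangle .$$
Here $P$ is the chain with one link fewer, or the product base if $l=1$, and $\chi$ is either 1 or the indicator of $t_1>t_2$. Up to sign, $P_i$ is a tensor product of one or more chains of smaller order. Hence $P$ has properties 1, 2 and 4.

Put $W(\phi)=\|\langle\phi,P\rangle\|_\nu^2$, or $W=s^2$ for the excepted chain. Since $\|\langle\phi,P\rangle\|_\nu^2\le\operatorname{avg}_{i,i'}|(P_i,P_{i'})|$, we have $\sup W=o(1)$. Also $\int W\,d\nu=O(1)$ by (1). Property 1 follows.

For property 2, if only the root is fixed, the squared partial norm is at most $W(\phi_1)$. Otherwise some argument of $P$ is fixed. We then use property 2 for $P$, together with (1) if the root is integrated, or the Cauchy–Schwarz inequality if it is fixed.

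For property 4, write $(G_i,G_{i'})=\int\phi(i)\phi(i')\widetilde W\,d\nu$ with $0\le\widetilde W\le W$. The mean square over $i,i'$ is at most
$$\iint\langle\phi,\phi'\rangle^2W(\phi)W(\phi')\,d\nu\,d\nu\le\alpha\sup W\int W\,d\nu=o(1).$$

For property 3, let $A$ be the side of the split that does not contain the root. Let $P_i\cdot f$ denote integration over the arguments in $A$ against a function $f$ of norm at most one. For fixed $t_1$, the factor $\chi$ depends on one argument only, so it can be absorbed into $f$ or dropped. By (1), the squared split norm is therefore at most
$$\alpha\sup_f\operatorname{avg}_{i}\|P_i\cdot f\|_\nu^2 .$$
If $A$ contains some but not all of the arguments of a factor of $P$, this is $o(1)$ by property 3 for that factor. Otherwise $A$ consists of whole factors, with tensor product $P^A$. Bounding an operator norm by a Hilbert–Schmidt norm gives
$$\operatorname{avg}_i(P^A_i,f)^2\le\big(\operatorname{avg}_{i,i'}(P^A_i,P^A_{i'})^2\big)^{1/2}=o(1).\qquad\square$$

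The next lemma uses the requirement that a product have at least two factors.

**Lemma 2** Let $\sigma\in\{\pm1\}^m$.

1. Let $\omega_n$ be an argument of a product $F$. The squared partial norm of $\langle\sigma,F\rangle$ with $\omega_n$ fixed is at most $o(1)U(\omega_n)$, where $U$ does not depend on $\sigma$ and $\int U\,d\nu=O(1)$.
2. Let $\omega_n$ be an argument of a chain $G$ other than the root. If $\omega_n$ belongs to the base, or if the mode is free, then $\int\langle\phi_1\phi_n,\sigma\rangle^2G_i^2=o(1)$, the integral being over all arguments.

**Proof:** For part 1, say that $\omega_n$ belongs to $G^1$. Let $U(\omega_n)$ be the squared partial norm of $G^1_i$, which does not depend on $i$. Expanding the square as an average over $i,i'$ bounds it by
$$O(1)\,U(\omega_n)\operatorname{avg}_{i,i'}|(G^2_i,G^2_{i'})|,$$
and Lemma 1(4) applies.

For part 2, suppose first that $\omega_n$ belongs to the base. Integrate the other arguments of the base, using part 1 with the sign vector $\phi_l$. Drop $T$ and integrate $\omega_l,\dots,\omega_1$ in this order. By (1) each gives a factor $\alpha$, the last because $\langle\phi_1\phi_n,\sigma\rangle=\langle\phi_1,\phi_n\sigma\rangle$. What remains is $o(1)\int U\,d\nu$.

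If $\omega_n$ is a link and the mode is free, integrate the root first. By the Cauchy–Schwarz inequality,
$$\int\langle\phi_1,\phi_n\sigma\rangle^2\langle\phi_1,\phi_2\rangle^2d\nu(\omega_1)\le\alpha\Delta^*\le\alpha\tau .$$
The remaining integral is $O(1)$. $\square$

### 4.2 Covariances and Higher Moments

A *combination* is a formal finite linear combination of bases, and we extend each $Z_l$ linearly. Suppose that $B,B'$ contain the source with coefficients $a,a'$, and that their remaining terms have outputs $v,v'$. Define
$$[B,B']=aa'+E\langle v,v'\rangle .$$

**Lemma 3** For $l,l'\ge1$,
$$E\,Z_l(B)(i)\,Z_{l'}(B')(i)\approx\begin{cases}V_l\,[B,B']&\text{if } l=l',\\0&\text{otherwise.}\end{cases}$$

**Proof:** We may take $B,B'$ to be single bases, with chains $G,G'$ and $l\ge l'$. By (P1), the left side is a sum over bijections between the arguments of $G$ and $G'$. Call a bijection *aligned* if it matches the $j$-th links for every $j\le l'$.

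Suppose first that the roots are not matched. The term is then the integral of $\phi_1(i)\phi_1'(i)$ against a function independent of $i$. If $\sigma(i)$ is the sign of this term, its mean absolute value is at most
$$\int|\langle\phi_1\phi_1',\sigma\rangle|\,|G_i|\,|G'_i| . \tag{3}$$
If either root is matched with an argument of the other base, or if the mode is free, then (3) is $o(1)$ by Lemma 2(2) and the Cauchy–Schwarz inequality. Otherwise the mode is ordered and each root is matched with a later link of the other chain. This requires both $t_1>t_1'$ and $t_1'>t_1$, so (3) vanishes.

Suppose next that the first mismatch is at link $j$, where $1<j\le l'$. Integrating the first $j-1$ links by (1) leaves the factor $\langle\phi_j,\phi'_j\rangle$. The term is bounded by $\alpha^{j-1}$ times (3) for the shortened chains, with $\sigma=1$. It is again $o(1)$.

Now let the bijection be aligned and $l>l'$. The two orders are equal, so $B'$ is a product $F'$. Integrating the first $l'$ links leaves an average over $i$ of the inner product of $F'_i$ with a shortened chain, the latter weighted by a bounded function of the time of its root. Since $F'_i$ has at least two factors, this is $o(1)$ by Lemma 1(3).

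Finally, let $l=l'$. For two products, (1) and (P1) show that the aligned terms sum to $V_l\,E\langle Z_0(B),Z_0(B')\rangle$. For two sources they give $V_l$. For a source and a product the orders differ, so there are no terms. $\square$

Let $h_r$ be the Hermite polynomials, orthonormal for the standard Gaussian law. For a finite linear combination $z(i)=\sum_Gc_GI(G_i)$ of integrals of chains, put
$$z^{[r]}(i)=\frac1{\sqrt{r!}}\sum_{G^1,\dots,G^r} c_{G^1}\cdots c_{G^r}\,I(G^1_i\otimes\dots\otimes G^r_i).$$

**Lemma 4** Let $z,z'$ be of this form, with $Ez(i)^2\approx1$, $Ez'(i)^2\approx1$ and $Ez(i)z'(i)\approx\rho$. Then $Ez^{[r]}(i)z'^{[r']}(i)\approx\rho^r$ if $r=r'$, and $\approx0$ otherwise. Moreover,
$$E\|z^{[r]}-h_r(z)\|^2=o(1).$$

**Proof:** Fix $i$, and expand a mixed moment of these variables by (P1). Each term is the integral of a product of chains in which every variable occurs in at least two chains.

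Such an integral can be bounded by removing the chains one at a time. Choose a chain, and apply the Cauchy–Schwarz inequality in those of its variables that occur in exactly one other chain. The chosen chain contributes at most the supremum of a partial norm. The others are replaced by their $L^2$ norms in the integrated variables, which preserves the bounds on their partial norms. Every remaining variable still occurs at least twice, so the step can be repeated. By Lemma 1 the integral is $O(1)$. If all blocks have size two, the bound obtained is the product of the $L^2$ norms.

If some block has size at least three, begin with a chain that meets it. The first factor is then $o(1)$ by Lemma 1(2).

Suppose instead that all blocks have size two, and that the variables shared by some two chains form a nonempty proper subset of the arguments of one of them. Integrating these variables gives a kernel of norm $o(1)$, by Lemma 1(3). The term is again $o(1)$.

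In the surviving terms the chains are matched in pairs, and no pair lies within one multiple integral. Summing over the bijections within a pair gives its covariance. This is the diagram formula for Wick powers of jointly Gaussian variables [11, Chapter 3]. Up to $o(1)$, the moments are therefore those of normalized Wick powers of a Gaussian pair with the covariance of $(z(i),z'(i))$.

These moments are polynomials in the covariances, which are uniformly bounded. At variance one the normalized Wick power is $h_r$. Averaging over $i$ gives both claims. $\square$

### 4.3 An Approximate Fixed Point

Call a pair $(\Gamma,M)$ *admissible* if there is a polynomial
$$\psi(x)=b_0+x+\sum_{r\ge2}b_rh_r(x),$$
nonnegative on $\mathbb R$, such that
$$\sum_{r\ge2}rb_r^2<\Gamma,\qquad \frac{b_0^2}{M^2}+\sum_{r\ge2}b_r^2<\Gamma. \tag{4}$$

**Lemma 5** The pair $(\Gamma,1)$ is admissible for every $\Gamma>1$. For every $M>1$, the pair $(\Gamma,M)$ is admissible for some $\Gamma<1$.

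**Proof:** Consider first $f(x)=(x+\theta)_+/\Phi(\theta)$, where $\Phi$ is the Gaussian distribution function. Its linear Hermite coefficient is 1, and the first expression in (4) equals $1/\Phi(\theta)-1$. At $\theta=0$ we have $f=x+|x|$, and the two expressions equal $1$ and $1-\frac2\pi(1-M^{-2})$. For $M>1$, a small $\theta>0$ makes both less than 1.

It remains to replace $f$ by a nonnegative polynomial. For $\zeta>0$, the function $\sqrt{f+\zeta}$ is Lipschitz. It is therefore a limit of polynomials in the Gaussian Sobolev space $W^{1,4}$, and their squares tend to $f+\zeta$ in $W^{1,2}$. The expressions in (4) are continuous in $W^{1,2}$. Take $\zeta$ small, take a close approximation, and divide by its linear coefficient. $\square$

Given $\psi$ satisfying (4), put
$$a=\Big(\Gamma-\sum_{r\ge2}b_r^2\Big)^{1/2},\qquad \kappa=aM-b_0>0 .$$

**Lemma 6** Let $D=\sum_{l=1}^Lc_lZ_l$, where $\sum_lc_l^2V_l=1/\Gamma$. Let $\psi$ satisfy (4), and let $\eta>0$. There are a combination $B$ with $[B,B]=\Gamma+o(1)$, and an output $v$ of a combination of products with $E\|v\|^2\le\eta+o(1)$, such that $z=DB$ satisfies
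$$Z_0(B)+z+v+e=a\,u_s+y\,\big(\psi(yz)-b_0\big). \tag{5}$$
Here $e$ is a sum of multiple integrals of bounded order, and $E\|e\|^2=o(1)$. The shapes and coefficients used in $B$ and $v$ do not depend on $\tau,m,\mu,s$ or $y$.

**Proof:** By Lemma 3, $E\,DB(i)\,DB'(i)\approx[B,B']/\Gamma$. Let $B_0$ be $\sqrt\Gamma$ times the source, and put $z_n=DB_n$. Let $B_{n+1}$ be $a$ times the source plus the combination of products whose output is
$$v_{n+1}=\sum_{r\ge2}b_r\,y^{r+1}z_n^{[r]} .$$
Lemmas 3 and 4 give, by induction, $[B_n,B_n]=\Gamma+o(1)$ and $Ez_n(i)^2\approx1$. They also give $Ez_n(i)z_{n+1}(i)\approx\rho_n$, where
$$\rho_0=\frac a{\sqrt\Gamma},\qquad \rho_n=\frac1\Gamma\Big(a^2+\sum_{r\ge2}b_r^2\rho_{n-1}^r\Big).$$
These numbers lie in $[0,1]$, and
$$1-\rho_n\le\frac{\sum_{r\ge2} rb_r^2}{\Gamma}\,(1-\rho_{n-1}).$$
Hence $\rho_n\to1$ by (4).

Choose $n\ge1$ with $2\Gamma(1-\rho_n)\le\eta$. Take $B=B_n$ and $v=v_{n+1}-v_n$, so that $E\|v\|^2=2\Gamma(1-\rho_n)+o(1)$. Then
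$$Z_0(B)+z+v=au_s+z_n+v_{n+1}.$$
Since $y^rh_r(z)=h_r(yz)$, equation (5) follows from Lemma 4 and (P3). $\square$

## 5 Construction of a Separating Hyperplane

We first reduce the chains modulo the span of the sampled units.

**Lemma 7** For every combination $B$ and $l\ge1$, there are weights $w_\omega$ with
$$Z_l(B)-(-1)^lV_l\,Z_0(B)=\sum_{\omega=(\phi,t)\in\xi}w_\omega\,\phi,\qquad E\sum_\omega w_\omega^2=O(1).$$

**Proof:** Consider a chain, allowing any bounded function of the times in place of $T$. Write it as $G_i=\phi_1(i)K$. Dividing the terms of (2) according to whether $1\in A$ gives
$$I(G_i)=\sum_{\omega\in\xi}w_\omega\,\phi(i)-I\Big(\int G_i\,d\nu(\omega_1)\Big),$$
where $w_\omega$ is $I(K(\omega,\cdot))$ evaluated on $\xi\setminus\omega$. By (P1) and (P2), $E\sum w_\omega^2=O(1)$.

By (1), integrating the root removes the first link and integrates the time weight over $t_1$. After $l$ steps we are left with $(-1)^lV_l$ times the output of the base. $\square$

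The next lemma uses a few more units to turn an error that is small in mean square into one that is small on every pattern.

**Lemma 8** Let $f\in\mathbb R^m$ and $0<\beta\le1$. With probability at least $1-2^{17}\|f\|^2/\beta^3$, a sample of rate $\beta$ has a linear combination $q$ whose weight vector has length at most 1 and for which $\max_i|f(i)-q(i)|\le3/4$.

**Proof:** Divide the sample into independent samples $\xi_j$ of rates $\beta_j=\beta2^{-j}$, $j\ge1$. Starting from $f_1=f$, put
$$q_j=\frac1{\beta_j}\sum_{\xi_j}\langle\phi,f_j\rangle\phi,\qquad r_j=f_j-q_j .$$
Obtain $f_{j+1}$ from $r_j$ by setting to zero the entries of absolute value at most $2^{-j-1}$.

Given $f_j$, each $r_j(i)$ has mean zero and variance $\|f_j\|^2/\beta_j$, by (1). Its fourth cumulant is $\beta_j^{-3}mE\langle\phi,f_j\rangle^4\le\|f_j\|^4/\beta_j^3$. Thus $Er_j(i)^4\le4\|f_j\|^4/\beta_j^3$, and
$$E\big[\|f_{j+1}\|^2\mid f_j\big]\le16\cdot32^j\,\|f_j\|^4/\beta^3 .$$

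Consider the inequalities $\|f_j\|^2\le64^{1-j}\|f\|^2$. By Markov's inequality, the first failure occurs at index $j+1$ with probability at most $2^{16-j}\|f\|^2/\beta^3$. Before the first failure, the expected sum of the squared weights is at most
$$\sum_j64^{1-j}\|f\|^2/\beta_j\le3\|f\|^2/\beta .$$
So, with the stated probability, there is no failure and the squared weights sum to at most 1.

In that event $f_j\to0$, and the discarded entries total at most $1/2$ on each pattern. Take $q=q_1+\dots+q_n$ with $n$ large. $\square$

**Lemma 9** Fix a mode and numbers $\alpha,\gamma>0$, $0<\beta\le1$ and $M\ge1$. Suppose that $(\Gamma,M)$ is admissible for some $\Gamma<\sum_{l\ge1}V_l$. Then there are $\tau,C>0$ such that, in each of the following cases, a sample of rate $\alpha+\beta$ gives margin $1/C$ with probability at least $1-\gamma$.

1. $M=1$ and $\Delta(y)\le\tau^4$. In the free mode we also assume $\Delta^*\le\tau^4$.
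2. The mode is ordered, some unit in the support has $\langle\phi,y\rangle^2\ge1-M^{-2}$, and at most $C$ suitable units from the support are added in advance.

**Proof:** We first choose a source such that
$$u_s=M'(y-y_0)+e_0,\qquad M\le M'\le1/\tau,\qquad\|e_0\|=o(1), \tag{6}$$
where $y_0$ is a combination of the added units.

In case 1, let $s_0(\phi)=\langle\phi,y\rangle$ if this has absolute value at most $\tau/2$, and let $s_0(\phi)=0$ otherwise. Then
$$mE\big(s_0-\langle\phi,y\rangle\big)^2\le4\Delta(y)/\tau^2\le4\tau^2 .$$
Normalizing gives a source $s=M's_0$ with $1\le M'=1+o(1)$. By (1), the map $s\mapsto mE[s\phi]$ is the adjoint of an isometry. Hence (6) holds with $y_0=0$.

In case 2 we use matching pursuit [14]. Start from the residual $y$. While some unit has correlation exceeding $\tau^2$ in absolute value with the residual, subtract the projection on a most correlated unit. Each step lowers the squared norm by more than $\tau^4$, so there are at most $\tau^{-4}$ steps.

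We obtain $y=y_0+y_1$, where $y_1$ is the final residual. For small $\tau$, the hypothesis gives $\|y_1\|\le1/M$. If $\|y_1\|>\tau$, then $s=\langle\phi,y_1\rangle/\|y_1\|$ is a source satisfying (6) with $e_0=0$. If $\|y_1\|\le\tau$, we take $g=y_0$, which already satisfies (7) below.

Choose $L$ so that $V_1+\dots+V_L\ge\Gamma$, and replace $\Gamma$ by this sum. The inequalities (4) remain true. Apply Lemma 6 to a sample of rate $\alpha$, with $c_l=(-1)^{l-1}/\Gamma$. By Lemma 7, $Z_0(B)+z$ is a combination of the sampled units. Put
$$g=\kappa^{-1}\big(Z_0(B)+z+aM'y_0\big).$$
By (5) and (6),
$$y\,(\kappa g+v+e-ae_0)=aM'-b_0+\psi(yz)\ge\kappa .$$
Therefore
$$E\|(1-yg)_+\|^2\le\eta/\kappa^2+o(1). \tag{7}$$

Now condition on this sample. Apply Lemma 8 to $f=y(1-yg)_+$ and an independent sample of rate $\beta$. Since $y(g+f)\ge1$, success gives $y(g+q)\ge1/4$ on every pattern. By (7), choosing first $\eta$ and then $\tau$ small makes the failure probability at most $\gamma/2$.

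With $\tau$ fixed, the expected sum of the squared weights of $g$ is bounded by a constant. Markov's inequality gives the stated margin. $\square$

**Proof of Theorem 1:** In the ordered mode $\sum_lV_l=e^\alpha-1$, which exceeds 1 when $\alpha>\ln2$. Choose $\alpha$ and $\beta\le1$ with $\ln2<\alpha<\alpha+\beta<\ln2+\varepsilon$. Apply Lemmas 5 and 9 with $M=1$ and $\gamma/2$ in place of $\gamma$. The correlation hypothesis in case 2 of Lemma 9 is then vacuous.

Realize the Poisson sample as an initial segment of a sequence of independent units. For $m\ge m_0(\varepsilon,\gamma)$, it has at most $d$ units with probability at least $1-\gamma/2$. Give the unused units weight zero.

In part 1, the inequality $\Delta(y)\ge1/m$ ensures $m\ge m_0$ once $\delta$ is small. In part 2, if $m<m_0$, add $m$ units forming a basis, which exist by (1). There are finitely many such bases and labelings, so their margins are bounded below. $\square$

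**Proof of Theorem 2, part 1:** In the free mode $\sum_lV_l=\sum_l\alpha^l$, which exceeds 1 when $\alpha>1/2$. The same argument applies, using case 1 of Lemma 9. $\square$

## 6 The Dual Learning Problem

A vector $h$ with the signs of $y$ that is orthogonal to the sampled units gives a positive combination of all the $X_i$ equal to zero. Finding such an $h$ is the dual learning problem of [22].

### 6.1 Hadamard Inputs

**Proof of Theorem 3:** Let $S$ be the chosen set of columns. Suppose that a combination $h$ of the other columns has $yh>0$. Orthogonality gives $\sum_i y(i)h(i)X_i=0$, so every $X_i$ is non-separable. The complement of $S$ has density $1-p$. It therefore suffices to prove the two assertions about linear separability.

A sample of rate $\alpha$ contains each column independently with probability $1-e^{-\alpha}$. This exceeds $1/2$ exactly when $\alpha>\ln2$. Since $\Delta(y)\le\lambda(y)^2$, part 1 follows from case 1 of Lemma 9 in the ordered mode.

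For part 2, assume $\lambda\le1/2$ and put $M=(1-\lambda^2)^{-1/2}$. By Lemma 5, some pair $(\Gamma,M)$ with $\Gamma<1$ is admissible. Choose $\alpha,\beta$ with $e^\alpha-1>\Gamma$ and $\alpha+\beta<\ln2$, and put $p=1-e^{-\alpha-\beta}<1/2$.

Case 2 of Lemma 9 gives a set $J$ of at most $C$ columns such that $S\cup J$ separates $y$ with probability at least $1/2$. This event is independent of the event $J\subseteq S$. Hence $S$ separates $y$ with probability at least $p^C/2$. $\square$

**Remark 1** Every large Hadamard matrix has labelings with $\lambda(y)=O(\sqrt{\log m/m})$, as a random choice of labels shows. With high probability, $(\ln2-\varepsilon)m$ independent draws of columns are contained in a sample of rate $\ln2-\varepsilon/2$. By Theorem 3, every vector is then non-separable with probability tending to one.

Adding a bounded set $J$ in advance does not help. It amounts to conditioning on $J\subseteq S$, an event whose probability is bounded below. Thus $\ln2$ is best possible in both parts of Theorem 1.

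Note also that a random column multiplied by a random sign has the same mean, covariance and length as a vector of independent signs. For these labelings the two distributions nevertheless have different thresholds, $m\ln2$ and $m/2$.

### 6.2 Units with Small Fourth Moments

In general the dual problem has no units of its own to sample. It can still be solved approximately by changing the coefficients in Lemma 6.

**Proof of Theorem 2, part 2:** Use the free mode with $\alpha=(1-\varepsilon)/2$ and $\delta=\tau^4$. Take the source from case 1 of Lemma 9. It satisfies
$$\|u_s-y\|=o(1),\qquad mE\big(s(\phi)-\langle\phi,u_s\rangle\big)^2=o(1). \tag{8}$$
For a random vector $u$, define
$$Q(u)=E\sum_{\omega\in\xi}\langle\phi,u\rangle^2=\int E\langle\phi,u+\nabla_\omega u\rangle^2\,d\nu(\omega),$$
where the equality is (P2). The square root of $Q$ is a seminorm.

For any combination $B$, up to errors of norm $o(1)$ in $L^2(\nu\times\text{probability})$,
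$$\langle\phi,\nabla_\omega Z_0(B)\rangle=0,\qquad\langle\phi,\nabla_\omega Z_l(B)\rangle=\langle\phi,Z_{l-1}(B)\rangle\quad(l\ge1). \tag{9}$$
To see this, expand by (P3). The first relation is Lemma 2(1) with $\sigma=\phi$. In the second, placing $\omega$ at the root gives the right side, since $\langle\phi,\phi\rangle=1$; for the source with $l=1$ we also use (8). Placing $\omega$ at any other argument gives $o(1)$, by Lemma 2(2) with $\sigma=1$.

Take $c_l=(-1)^l$ for $1\le l\le L$. Then $\Gamma=(\alpha+\dots+\alpha^L)^{-1}$, so
$$1<\frac{1-\alpha}{\alpha}<\Gamma\le\frac1\alpha .$$
Choose $\psi$ for the admissible pair $((1-\alpha)/\alpha,1)$. Then $\kappa=a-b_0$ is bounded below by a positive number independent of $L$. Apply Lemma 6 and put
$$h=y\,\big(a-b_0+\psi(yz)\big).$$
Thus $yh\ge\kappa$ on every pattern. By (5) and (8),
$$h=\sum_{l=0}^L(-1)^lZ_l(B)+v+e',$$
where $e'$ has bounded order and $E\|e'\|^2=o(1)$.

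We estimate $Q$ on these three parts. For the first, (9) makes $\langle\phi,u+\nabla_\omega u\rangle$ telescope to $(-1)^L\langle\phi,Z_L(B)\rangle$. By (1) and Lemma 3, its value of $Q$ is
$$\alpha^{L+1}\Gamma+o(1)\le\alpha^L+o(1).$$
Next, $Q(v)\le\alpha\eta+o(1)$ by (9). Finally, $Q(e')=o(1)$ by (1) and (P3).

Choosing $L$, then $\eta$, then $\tau$, we can arrange that $Q(h)/\kappa^2\le\gamma^3/2$. Put
$$q_i=\frac{y(i)h(i)}{\kappa m}\ge\frac1m .$$
The coordinate of $\sum_iq_iX_i$ belonging to a unit $\phi$ is $\langle\phi,h\rangle/\kappa$. By Markov's inequality, $|\sum_iq_iX_i|\le\gamma$ with probability at least $1-\gamma/2$.

Since $m\ge1/\delta$, for small $\delta$ the sample has at least $d$ units with probability at least $1-\gamma/2$. Keeping only the first $d$ cannot increase the length of this vector. $\square$

## 7 Concluding Remarks

For independent units with orthogonal $\pm1$ responses, an LTE can asymptotically store $1/\ln2\approx1.44$ patterns per input for any prescribed labeling, given a bounded number of chosen units. When $\Delta^*$ tends to zero, its capacity for storage with a margin is exactly two for each labeling. For Hadamard inputs and labelings with $\lambda(y)\to0$, the decomposition of [22] into separable and non-separable vectors is, with high probability, all or nothing at every fixed density other than one half.

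Three questions remain. First, Theorem 2 excludes a margin below $m/2$, whereas Theorem 3 excludes separation altogether; we do not know whether the stronger conclusion holds for four-wise independent units. Second, we have not estimated the constants or the width of the transition. Third, it would be interesting to find the corresponding law when the responses to different patterns are correlated.
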